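# A Short Proof that Event-Recording Automata can be Inferred using Timed Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Grinchtein and Jonsson showed that deterministic event-recording automata can be inferred from membership and equivalence queries without constructing a region graph. Their algorithm introduces guards into a timed decision tree when observations call for them, and folds the tree into an automaton. Its analysis involves four invariants, two merging relations, and an operation that copies subtrees. We obtain the same guarantees with a simpler algorithm and a short, self-contained proof. We give every guarded word a fixed response to every suffix, which at most one membership query reveals. Along any misclassified word these responses must change, and the place where they change yields either a new guard or a merge to be forbidden. The proof also reduces the base of the exponential query bound from exponential to quadratic in the size of the alphabet.

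## 1 Introduction

Regular inference recovers a finite automaton from experiments on a system. In Angluin's formulation [Ang87], one may ask whether a word is accepted and whether a proposed automaton is correct. Event-recording automata [AFH99] are a natural target for a timed version of the problem, since the input word alone determines their clock values.

Timing brings two difficulties. Guards have to be discovered, and a sequence of clock readings that can follow one prefix may be impossible after another. Both disappear if one infers the region graph, but the result then records clock information whether or not the system uses it. The main theorem of Grinchtein and Jonsson [GJ, Theorems 7.2 and 7.3], whose conference version is [GJP06], says that this can be avoided. Guards can be inferred as needed in a tree, the tree can be folded, and the process ends within an explicit number of queries.

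We prove this theorem by simplifying the algorithm together with its analysis. In [GJ], nodes are compared through their current subtrees. The subtrees must therefore be kept consistent, filled with matching observations, rebuilt after a split, and copied before folding. We compare nodes through *rows*, which depend only on the node and the target language. A difference between two rows stays valid whatever happens to the tree, so none of this maintenance is required. The proof has two main steps: there are finitely many rows (Lemma 4.3), and every error yields a new split or a new difference between rows (Lemma 6.3).

**Related Work** The closest work is [GJ]. From it we take timed decision trees, the map from regions to locations in Lemma 4.3, the convexity argument of Section 5.2, and the idea of bounding queries by counting simple words. Henry, Jéron and Markey [HJM20] extend that construction to unobservable resets, retaining its adjacent pairs and its rebuilding of subtrees.

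Other proofs of learnability give different guarantees. Grinchtein, Jonsson and Leucker [GJL05, GJL10] reduce the general problem to untimed inference, which produces the region graph. Majumdar, Mukherjee and Raskin [MMR24] use three-valued automata and a minimal separation problem. They attain the least number of locations, which we do not, but each of their guards fixes an interval for every clock. They also point out that the algorithm of [LAD+11] needs a teacher who answers syntactic questions about one particular automaton. Waga [Wag23] treats all deterministic timed automata, with region-based guards. Bare termination also follows from Gold's enumeration method [Gol67], which searches through all automata instead of inferring guards and locations from observations.

Several of our tools come from untimed inference. Binary search on a counterexample is due to Rivest and Schapire [RS93]; see also [IS14]. That a counterexample either separates states or refines a symbolic letter is familiar from [HSM11, IHS13, MM15]. Merging each node with the first admissible earlier one follows [OG92]. What we add is a definition of rows under which these arguments survive the presence of impossible suffixes.

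**Structure of Paper** Section 2 fixes notation and Section 3 lists the guarantees to be proved. Trees are defined in Section 4, split in Section 5, and folded in Section 6. Section 7 contains the algorithm and the main theorems. An example and conclusions follow in Sections 8 and 9.

## 2 Preliminaries

Fix an alphabet $\Sigma$ of size $k\ge1$ and a natural number $K$. A *timed word* is a sequence $(a_1,t_1)\dots(a_n,t_n)$ with $a_i\in\Sigma$ and $0=t_0\le t_1\le\dots\le t_n$. The empty word is $\lambda$. Each symbol $a$ has a clock $x_a$, which starts at $0$, advances with time, and is reset just after each occurrence of $a$. A *valuation* assigns a nonnegative real to each clock. At position $i$, each clock thus has a value $t_i-t_j$, where $j<i$ is determined by the symbols. The *final valuation* is the one just after the last reset; for $\lambda$ it is zero.

An *atomic guard* has the form $x\sim c$, with $\sim\ \in\{<,\le,>,\ge\}$ and $c\in\{0,\dots,K\}$. Its negation is again atomic. A *guard* is a conjunction of atomic guards. We regard it as a set of conjuncts, so there are finitely many guards. A *guarded word* is a sequence $(a_1,g_1)\dots(a_n,g_n)$ of symbols paired with guards. A timed word *satisfies* it if it has the same symbols and its valuation at each position $i$ satisfies $g_i$.

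**Definition 2.1** A *time-deterministic event-recording automaton* (TDERA) has finitely many locations, among them a start location and some accepting ones, and edges labeled by pairs $(a,g)$. For each location and symbol $a$, the guards on the outgoing $a$-edges partition the valuations. A timed word is *accepted* if its unique path from the start location ends in an accepting location. □

The $2K+2$ *basic intervals* are $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$. A *simple guard* places each clock in a basic interval. It either implies or contradicts each atomic guard. A *letter* is a symbol paired with a simple guard, and a *simple word* is a sequence of letters. For a simple word $p$ and a guarded word $v$, we write $p\models v$ if they have the same symbols and each guard of $p$ implies the corresponding guard of $v$.

Every timed word satisfies exactly one simple word. A simple word $p$ is *feasible* if some timed word satisfies it. All such timed words follow the same path in a TDERA $\mathcal A$, so they have a common *outcome* $\mathcal A(p)\in\{+,-\}$, where $+$ means acceptance.

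Two valuations lie in the same *region* [AD94] if they satisfy the same simple guard and order the fractional parts of the clocks with value at most $K$ in the same way. Given the first condition, the second is equivalent to the following.

> $(*)$ For clocks $x,y$ with values at most $K$, the difference $x-y$ compares with each integer in the same way in both valuations.

Let $R_K$ be the number of regions, and put $\beta=k^2(2K+2)$. The next lemma collects standard facts (compare [AD94, GJL10, MMR24]).

**Lemma 2.2** *Let $p$ be a feasible simple word.*

1. *The final valuations of all timed words satisfying $p$ lie in one region, denoted $reg(p)$.*
2. *For a simple word $z$, the feasibility of $pz$ depends only on $reg(p)$ and $z$.*
3. *There are at most $\beta$ letters $\sigma$ such that $p\sigma$ is feasible.*

**Proof.** Take a valuation $\gamma$ and let a delay $d$ grow from $0$. Clocks above $K$ stay above $K$. Any other clock $x$ changes its basic interval only at the instants $c-\gamma(x)$, with $c\in\{0,\dots,K\}$. By $(*)$, the region of $\gamma$ determines how these instants compare with each other and with $0$. It therefore determines the sequence of simple guards through which $\gamma+d$ passes. At each step of this sequence some clock moves to a later interval, so it has at most $1+k(2K+1)\le k(2K+2)$ terms.

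Delays preserve differences between clocks. By $(*)$ again, the region of $\gamma$ and the simple guard of $\gamma+d$ determine the region of $\gamma+d$, and hence the region after a given clock is reset.

Thus the current region determines which letters can come next, there are at most $\beta$ of them, and each determines the next region. The claims follow by induction on the length of words. □

## 3 Overview of the Inference Algorithm

The setting is that of [GJ]. The *Teacher* holds a TDERA $\mathcal A$ with location set $L$ and constants at most $K$. The *Learner* knows only $\Sigma$ and $K$. A *membership query* returns the outcome of a timed word. An *equivalence query* submits a TDERA $\mathcal H$. It returns *yes* if $\mathcal H$ and $\mathcal A$ accept the same timed words, and otherwise an arbitrary *counterexample*, a timed word on which they differ.

The result of [GJ] is a Learner that constructs no region graph and has the following properties.

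- **Termination.** It returns a TDERA equivalent to $\mathcal A$ [GJ, Theorem 7.2].
- **Queries.** It asks $O(B^{\,l+1})$ queries, where $B=(e(k+2K+1)/k)^k$ and $l$ is the greatest length of a counterexample [GJ, Theorem 7.3].
- **Hypotheses.** Each submitted automaton agrees with all earlier answers and has at most $M=(|L|+1)^{R_K}$ locations [GJ, Theorem 6.5 and Lemma 7.1].
- **Guards.** Each conjunct of a guard is inferred from a critical pair, consisting of an accepted and a rejected word [GJ, Definition 5.7 and Proposition 5.9].

We prove all four. The separate estimate of $l$ for a Teacher restricted to shortest counterexamples [GJ, Theorem 7.4] is not treated here.

Our Learner maintains an *observation structure* with three finite components, all of which only grow:

- a partial map $Obs$ from feasible simple words to their outcomes;
- a partial map $Split$, which describes the tree;
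- a set $D$ of pairs of guarded words that must not be merged.

To *query* a feasible word is to look it up in $Obs$. If it is absent, the Learner asks a membership query for a timed word satisfying it and records the answer. In each round the Learner folds the tree, finds a misclassified word, and adds one entry to $Split$ or to $D$.

## 4 Timed Decision Trees

It is convenient to let the tree be infinite, with the guard *true* wherever no split has been made.

**Definition 4.1** Let $Split$ assign to finitely many guarded words $u(a,g)$ an atomic guard $h$, such that neither $h$ nor $\neg h$ is a conjunct of $g$. The associated *timed decision tree* has guarded words as *nodes* and $\lambda$ as root. To obtain the $a$-children of a node $u$, start with $u(a,\mathit{true})$. As long as one of the current words $u(a,g)$ has a $Split$ value $h$, replace it by its two *halves* $u(a,g\wedge h)$ and $u(a,g\wedge\neg h)$. □

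Each replacement adds a conjunct, so the process ends. The last guards of the $a$-children partition the valuations, and $Split$ is undefined on every node.

A node stands for many simple words, and a given suffix may be feasible after only some of them. We therefore let the representative of a node depend on the suffix. Fix linear orders on regions and on letters. Order the feasible words of each length by their region first, and then lexicographically.

**Definition 4.2** For a guarded word $v$ and a simple word $z$, let $rep(v,z)$ be the least $p\models v$ such that $pz$ is feasible, if there is one. The *row* of $v$ is the function

$$
row_v(z)=\begin{cases}\mathcal A(rep(v,z)\,z)&\text{if } rep(v,z)\text{ exists,}\\ \bot&\text{otherwise.}\end{cases}
$$
□

A row does not depend on the observation structure, and any one of its values costs at most one membership query.

**Lemma 4.3** *There are at most $M=(|L|+1)^{R_K}$ different rows.*

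**Proof.** Fix $v$. For a region $r$, let $p_r$ be the least feasible $p\models v$ with $reg(p)=r$. Let $\theta_v(r)$ be the location of $\mathcal A$ reached by $p_r$, or $\bot$ if $p_r$ does not exist.

By Lemma 2.2(2), $rep(v,z)=p_r$ for the first region $r$ such that $\theta_v(r)\ne\bot$ and $z$ is feasible after words with region $r$. Then $row_v(z)$ is the outcome of reading $z$ from the location $\theta_v(r)$. If there is no such region, $row_v(z)=\bot$. Hence $\theta_v$ determines $row_v$, and there are at most $M$ maps $\theta_v$. □

Representatives can be computed without enumerating regions. The timed words satisfying $vz$ are the solutions of a system of constraints $t_i-t_j\sim c$, which can be solved by shortest paths [Dil89]. Describe a region by the basic interval of each clock, followed by the pairwise comparisons of fractional parts. Order regions and letters lexicographically by their descriptions. Each item describing $reg(p)$ or $p$ is, given the preceding items, expressed by constraints of the same kind. Fix the items in order, each time taking the first alternative that leaves the system solvable. This finds $rep(v,z)$ and a timed word to query in time polynomial in $k$, $K$ and $|vz|$.

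## 5 Splitting Nodes

### 5.1 Separating Guards

**Definition 5.1** A *conflict* at a node $v$ is a pair of words $pz,\ p'z\in Dom(Obs)$ with $p\models v$, $p'\models v$, and different outcomes. □

In a conflict, $p$ and $p'$ are distinct but have the same symbols. So at some position $j\le|v|$, some atomic guard $h$ holds in one and fails in the other. To *split on the conflict*, choose any such $j$ and $h$ and set $Split(v')=h$, where $v'$ is the prefix of $v$ of length $j$.

This entry is new, because $v'$ is a node. It is allowed by Definition 4.1, because both $p$ and $p'$ satisfy the last guard of $v'$ at position $j$. No other restructuring takes place.

All entries of $Split$ will arise in this way. It follows that

$$row_v(\lambda)\ne\bot\quad\text{for every node } v.\tag{1}$$

Indeed, the two halves of a split word are satisfied by prefixes of $p$ and $p'$. Every other node is $\lambda$ or has the form $u(a,\mathit{true})$, and the latter is satisfied by some timed word whenever $u$ is.

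### 5.2 Critical Pairs

Termination and the query bound hold for every choice of $j$ and $h$. This subsection serves only to show that the choice can follow the particular rule of [GJ].

An ordered pair of timed words with the same symbols but different simple words is *adjacent* if the following holds: wherever a clock lies in different basic intervals in the two words, it has an integer value $c$ in the first and is at distance less than $1$ from $c$ in the second. The *difference* of the pair is the set of these places, each recorded with its position, clock, constant $c$, and side of $c$. An adjacent pair with different outcomes is *critical* in a guarded word if its difference is inclusion-minimal among all such pairs satisfying that word. (In [GJ], minimality is required only within a neighbourhood, which is weaker.) The rule is to take $j$ and $h$ from an element of the difference with the earliest position and, subject to that, the smallest constant.

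**Proposition 5.2** *Given a conflict $pz,p'z$ at $v$, one can find a conflict at $v$ that is realized by a critical pair in $vz$, querying only words of length $|pz|$.*

**Proof.** Take timed words satisfying $pz$ and $p'z$, and join their vectors of time stamps by a segment. Clock values are affine along the segment. Hence all its points are timed words satisfying $vz$, and their simple words divide it into finitely many intervals, some of which may be single points. Two consecutive intervals have different outcomes. Their common boundary point belongs to one of them, and it forms an adjacent pair with any sufficiently near point of the other.

So $vz$ contains an adjacent pair with different outcomes, and hence one with minimal difference. Outcomes and differences depend only on the simple words of a pair. It therefore suffices to query the feasible words $qz$ with $q\models v$. □

## 6 Constructing Automata from Observation Structures

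The set $D$ will contain only pairs $(v,u)$ with $row_v\ne row_u$. Folding merges nodes unless $D$ forbids it.

**Definition 6.1** The automaton $\mathit{fold}(Split,D)$ has a list $U$ of nodes as its locations. Initially $U$ contains only the start location $\lambda$. The members $u$ of $U$ are treated in order of insertion. For each child $v=u(a,g)$ of $u$:

- if some $u'\in U$ has $(v,u')\notin D$, let $[v]$ be the first such $u'$;
- otherwise, append $v$ to $U$ and let $[v]=v$.

In both cases, add an edge from $u$ to $[v]$ labeled $(a,g)$. A location $u$ is accepting if $row_u(\lambda)=+$, which is determined by a query. □

**Lemma 6.2** *Folding terminates and gives a TDERA with at most $M$ locations. Every child $v$ of a location satisfies $|[v]|\le|v|\le M$.*

**Proof.** A node is appended only if its row differs from the rows of all members of $U$, so $|U|\le M$ by Lemma 4.3. The outgoing guards for each symbol partition the valuations, as in the tree. Since $U$ is prefix-closed, its members have length less than $M$. Finally, the traversal is breadth-first, so while $u$ is treated no member of $U$ is longer than $|u|+1$. □

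The folded automaton may misclassify words, even words in $Obs$. The next lemma turns any such error into progress.

**Lemma 6.3** *Let $\mathcal H=\mathit{fold}(Split,D)$, and let $w\in Dom(Obs)$ have length $m$ and satisfy $\mathcal H(w)\ne\mathcal A(w)$. By querying at most $\lceil\log_2(2m)\rceil$ words, each of length at most $m$, one can find a child $v$ of a location, with $|v|\le m$, and either*

1. *a suffix on which $row_v$ and $row_{[v]}$ differ, or*
2. *a conflict at $v$.*

**Proof.** Write $w=\sigma_1\dots\sigma_m$ and $z_i=\sigma_{i+1}\dots\sigma_m$. Follow $w$ through $\mathcal H$: let $u_0=\lambda$, let $v_i$ be the child of $u_{i-1}$ selected by $\sigma_i$, and let $u_i=[v_i]$. By Lemma 6.2 and induction, $|u_i|\le|v_i|\le i$. Consider the $2m+1$ values

$$
row_{u_0}(z_0),\ \ row_{v_1}(z_1),\ row_{u_1}(z_1),\ \ \dots,\ \ row_{v_m}(z_m),\ row_{u_m}(z_m).\tag{2}
$$

Each is found by querying at most one word, of length at most $m$. The first is $\mathcal A(w)$. By (1), the last is $\mathcal H(w)$. These two are already known and they differ, so $m\ge1$. Binary search now finds two consecutive values of which the first equals $\mathcal A(w)$ and the second does not.

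If they are $row_{v_i}(z_i)$ and $row_{u_i}(z_i)$, we are in case 1 with $v=v_i$.

Otherwise they are $row_{u_{i-1}}(\sigma_iz_i)$ and $row_{v_i}(z_i)$. The former is not $\bot$, so we may put
$$p=rep(u_{i-1},\sigma_iz_i)\,\sigma_i .$$
Then $p\models v_i$, and $pz_i$ is feasible with outcome $\mathcal A(w)$. Consequently $p'=rep(v_i,z_i)$ exists, and the latter value is $\mathcal A(p'z_i)\ne\mathcal A(w)$. Both $pz_i$ and $p'z_i$ are in $Dom(Obs)$, so they form a conflict at $v=v_i$. □

## 7 The Overall Algorithm

**Algorithm 1** Inference of a TDERA

```
 1  Obs, Split, D ← ∅
 2  loop
 3     H ← fold(Split, D)
 4     if H agrees with Obs
 5        ask an equivalence query for H
 6        if the answer is yes, return H
 7        record the simple word of the counterexample in Obs,
            with the outcome opposite to the one given by H
 8     choose w ∈ Dom(Obs) with H(w) ≠ Obs(w)
 9     apply Lemma 6.3 to w, obtaining v
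10     in case 1, add (v, [v]) to D
11     in case 2, split on the conflict
```

Line 10 preserves the requirement that pairs in $D$ have different rows. In line 11 the Learner may first apply Proposition 5.2 and then follow the rule of Section 5.2. Both theorems below hold with or without this option.

### 7.1 Termination and Query Complexity

**Theorem 7.1** *Algorithm 1 returns a TDERA equivalent to $\mathcal A$, after a number of rounds bounded in terms of $|L|$, $k$ and $K$. Moreover:*

1. *Every submitted hypothesis agrees with all earlier answers and has at most $(|L|+1)^{R_K}$ locations.*
2. *Every conjunct on an edge leaving a location $u$ separates, at position $|u|+1$, an accepted and a rejected observation whose prefixes of length $|u|$ satisfy $u$. With the option of Section 5.2, the conjunct or its negation is inferred from a critical pair.*

**Proof.** Every round but the last adds a new entry to $Split$ or to $D$. For line 11 this was noted in Section 5.1. In line 10 the rows of $v$ and $[v]$ differ, so $[v]\ne v$, and Definition 6.1 gives $(v,[v])\notin D$.

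By Lemma 6.2, these entries involve only guarded words of length at most $M$. If $W$ is the number of such words, there are at most $W+W^2+1$ rounds. The algorithm stops only on the answer *yes*, so its result is correct.

Claim 1 follows from line 4 and Lemma 6.2. For claim 2, each conjunct on an $a$-edge leaving $u$ is a value $Split(u(a,g))$ or its negation. The conflict that produced this value supplies the two observations. □

**Theorem 7.2** *Let $l$ be the greatest length of a counterexample, or $0$ if there is none. The total number of membership and equivalence queries asked by Algorithm 1 is at most*

$$
2\bigl(|\Sigma|^2(2K+2)\bigr)^{l}\ \le\ 2\left(\frac{(|\Sigma|+2K+1)\,e}{|\Sigma|}\right)^{|\Sigma|\,l}.
$$

**Proof.** We show by induction over the run that all words in $Dom(Obs)$, and all first components of pairs in $D$, have length at most $l$. Line 7 preserves this by the definition of $l$. Lines 9–11 preserve it by Lemma 6.3 and Proposition 5.2. Folding queries a word of length $|u|$ for each location $u$, and a node $u\ne\lambda$ becomes a location only if $(u,\lambda)\in D$.

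Every query to the Teacher, except the last, adds a new feasible word to $Dom(Obs)$. For a counterexample, this holds because $\mathcal H$ agrees with $Obs$ when it is submitted. By Lemma 2.2(3), and since $\beta\ge2$, the number of queries is at most
$$1+\sum_{i=0}^{l}\beta^i\le2\beta^l.$$
Finally, $k^2\le e^k$ and Bernoulli's inequality give
$$\beta=k^2(2K+2)\le e^k\Bigl(1+\frac{2K+1}{k}\Bigr)^k=B.$$
□

## 8 Example

Let $\Sigma=\{a,b\}$ and $K=1$. Let $\mathcal A$ have a rejecting start location $s_0$ and an accepting location $s_1$. An edge $(b,x_a\le1)$ leads from $s_0$ to $s_1$, and all other edges lead to $s_0$. We put the region of the zero valuation first, and write timed words for the simple words they satisfy.

1. The first hypothesis has one location and rejects everything. Suppose the Teacher returns $(b,0)$. The sequence (2) is $+,+,-$, so $((b,\mathit{true}),\lambda)$ is added to $D$.
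2. Now $(b,\mathit{true})$ is an accepting location. Suppose the Teacher returns $(b,1.5)$. The sequence is $-,+,+$, which gives a conflict between $(b,1.5)$ and $(b,0)$. Among the separating guards, say the Learner chooses $x_a\le1$.
3. Both halves of $(b,\mathit{true})$ are merged with $\lambda$, so the recorded word $(b,0)$ is misclassified. Without any new query, $((b,x_a\le1),\lambda)$ is added to $D$.
4. The locations are now $\lambda$ and $(b,x_a\le1)$, and the Teacher answers *yes*.

The clock $x_b$ occurs in no guard of the result. The nodes $(a,\mathit{true})$ and $(b,x_a>1)$ stay merged with the root, although the three allow different clock values afterwards.

## 9 Conclusion

The inference theorem for timed decision trees follows from one bound on the number of rows and one binary search per round. The step that makes this possible is to choose the representative of a node separately for each suffix, by a rule that never changes. An impossible suffix can then forbid a merge, but it can never introduce a guard. Region-consistency, suffix-completeness, the second merging relation and the copying operation of [GJ] are not needed, and critical pairs become an optional way of choosing guards.

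As in [GJ], the inferred automaton need not be minimal, and the query bound is exponential in the length of counterexamples. Since the proof allows any separating guard, rules for choosing better guards can be tried without a new termination argument.
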